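\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Convergence Proof for\\ Distributed Robust Principal Component Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the convergence theorem for DCF-PCA, Chu's algorithm for distributed robust principal component analysis. The existing proof uses a Huber reduction, Danskin's theorem, a perturbation analysis of the inner minimizers and an external theorem on federated averaging. We replace all four by trapping each local objective between two touching quadratics and taking one descent step per round. The theorem is false as printed: its objective must be the mean over the clients, and its constant $L$ must be changed. We show that both repairs are necessary and prove the repaired theorem, with the same rate and for every learning rate. In the theorem's range of learning rates, we also prove the boundedness that it assumes.
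\end{abstract}

\section{Introduction}

Robust principal component analysis (RPCA) splits a matrix $M\in\mathbb R^{m\times n}$ into a low-rank part and a sparse part \cite{candes}. Its factorized form \cite{feng}, with parameters $\rho,\lambda>0$, is
\begin{equation}\label{eq:problem}
\min_{U\in\mathbb R^{m\times r},\,V\in\mathbb R^{n\times r},\,S}\ \frac12\|UV^T+S-M\|_F^2+\frac\rho2\big(\|U\|_F^2+\|V\|_F^2\big)+\lambda\|S\|_1 .
\end{equation}
In DCF-PCA \cite{chu}, the columns of $M$ are divided among $E$ clients. Client $i$ eliminates its share of $(V,S)$, which leaves a function $g_i(U)$. In each of $T$ rounds it takes $K$ gradient steps of size $\eta$, and a server averages the results. For $g=\sum_i g_i$ and $\eta<1/L$, Theorem~1 of \cite{chu} asserts that
\begin{equation}\label{eq:chu}
\frac1T\sum_{t=0}^{T-1}\|\nabla g(U^{(t)})\|_F^2\le\frac{2(g_0-g^*)}{\eta KT}+4\eta^2K^2C_U^2L^2(m\rho^2+m^2n\lambda^2).
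\end{equation}
Here $g_0=g(U^{(0)})$ and $g^*=\inf g$. The constants $C_U,C_V,C_S,C_M$ bound the Frobenius norms of the clients' matrices during the run, and $L$ is given the value
\[
L_{\rm C}=r+C_V^2+(4C_S+12C_V+4C_M)C_VC_U/\rho .
\]
The only proof we know of is the one in \cite{chu}, which has two parts.
\begin{itemize}
\item \emph{Smoothness of $g_i$.} A reduction to the Huber loss shows that the inner minimizer is unique, and Danskin's theorem gives the gradient. A perturbation estimate for the minimizer is then carried through the gradient formula, along the lines of \cite{mairal,feng}.
\item \emph{Averaging.} A theorem of Yu, Yang and Zhu \cite{yu} is invoked. It concerns the mean of the local objectives along $KT$ virtual averaged iterates, whereas \eqref{eq:chu} concerns their sum at the $T$ server iterates.
\end{itemize}

In this paper, we obtain smoothness from the inner minimizer at a \emph{single} point $U$. Freezing it gives a quadratic above $g_i$, and freezing its residual gives a quadratic below. The two touch at $U$, so they yield the gradient and a global smoothness constant together. We never need to know that the minimizer is unique or how it moves with $U$. Averaging then takes one descent inequality per round. The complete proof occupies Appendices~\ref{app:lemmas} and~\ref{app:main} and quotes no theorem beyond the optimality conditions of a convex problem.

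The literal statement \eqref{eq:chu} cannot be proved, because it has scalar counterexamples. We prove it with $g/E$ in place of $g$ and with a corrected value of $L$, and we show that neither change can be omitted.

Three ideas are borrowed, and each is proved here in the form we use.
\begin{itemize}
\item The lower quadratic comes from the dual of the inner problem. Poon and Peyr\'e \cite{poon} use this duality for factorized regularizers. They get differentiability from a general theorem on value functions, and bound the Hessian for the group Lasso by computing it.
\item A two-sided quadratic bound implies a Lipschitz gradient. Our argument is a geometric wording of the one by Berger et al.\ \cite[Theorem~4.1]{berger}; see also \cite[Lemma~2.1]{wachsmuth}.
\item Viewing a round as one inexact gradient step is standard when $\eta K$ is small \cite{scaffold,wang}. The inequality $a-1\le a^2/4$ lets us drop that restriction.
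\end{itemize}
Section~\ref{sec:setting} fixes the setting, Section~\ref{sec:theory} states the results, and Appendix~\ref{app:proofs} proves them.

\section{Distributed Robust Principal Component Analysis}\label{sec:setting}

\subsection{Problem Definition}

From now on $\|\cdot\|$ and $\ip\cdot\cdot$ are the Frobenius norm and inner product, and $\|\cdot\|_1$, $\|\cdot\|_\infty$ are entrywise norms. Write $M=[M_1\ \cdots\ M_E]$, where client $i$ holds $M_i\in\mathbb R^{m\times n_i}$, $n_i\ge1$ and $\sum_in_i=n$. With $\rho_i=\rho n_i/n$, put
\begin{align*}
\mathcal L_i(U,V,S)&=\frac12\|M_i-UV^T-S\|^2+\frac\rho2\|V\|^2+\lambda\|S\|_1+\frac{\rho_i}2\|U\|^2,\\
g_i(U)&=\min_{V\in\mathbb R^{n_i\times r},\,S\in\mathbb R^{m\times n_i}}\mathcal L_i(U,V,S).
\end{align*}
The minimum is attained because $\mathcal L_i$ is continuous and coercive in $(V,S)$. Problem \eqref{eq:problem} amounts to minimizing $g=\sum_ig_i\ge0$.

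\subsection{The consensus factorization algorithm}

Round $t$ of DCF-PCA starts from $U_i^{(0)}=U^{(t)}$ for all $i$. For $k=0,\dots,K-1$, client $i$ computes
\[
(V,S)\in\arg\min\mathcal L_i(U_i^{(k)},\cdot,\cdot),\qquad
U_i^{(k+1)}=U_i^{(k)}-\eta\nabla_U\mathcal L_i(U_i^{(k)},V,S).
\]
The server then sets $U^{(t+1)}=\frac1E\sum_iU_i^{(K)}$. As in the analysis of \cite{chu}, the inner problems are solved exactly.

\section{Theoretical Analysis}\label{sec:theory}

\subsection{Preliminaries}

\begin{definition}[Smoothness]
A differentiable function $f$ is \textbf{$\beta$-smooth} if $\|\nabla f(X)-\nabla f(Y)\|\le\beta\|X-Y\|$ for all $X,Y$.
\end{definition}

\begin{definition}[Residual]
The \textbf{residual} of a minimizer $(V,S)$ of $\mathcal L_i(U,\cdot,\cdot)$ is $\Lambda=M_i-UV^T-S$.
\end{definition}

The inner problem is convex. Its minimizers are characterized by a vanishing gradient in $V$ together with $\Lambda\in\lambda\,\partial\|S\|_1$, that is, by
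\begin{equation}\label{eq:opt}
\rho V=\Lambda^TU,\qquad\|\Lambda\|_\infty\le\lambda,\qquad\ip\Lambda S=\lambda\|S\|_1 .
\end{equation}

\subsection{Convergence Analysis}

We keep two of the four bounds assumed in \cite{chu}.

\begin{assumption}[Bounded variables]\label{as:bound}
The data satisfy $\|M_i\|\le C_M$, and all local iterates satisfy $\|U_i^{(k)}\|\le C_U$.
\end{assumption}

Our constants are
\[
\beta=\rho+\frac{C_M^2}{\rho},\qquad
G=C_U\max\Big\{\rho,\frac{mn\lambda^2}{\rho}\Big\},\qquad
L_*=\beta\max\Big\{1,\frac{\lambda\sqrt n}{\rho}\Big\}.
\]
The next two lemmas are proved in Appendix~\ref{app:lemmas}.

\begin{lemma}\label{lem:smooth}
Each $g_i$ is $\beta$-smooth on $\mathbb R^{m\times r}$. For every $U$, every inner minimizer $(V,S)$ at $U$ with residual $\Lambda$, and every $D$,
\begin{gather}
\nabla g_i(U)=\nabla_U\mathcal L_i(U,V,S)=\rho_iU-\Lambda V,\label{eq:grad}\\
\big|g_i(U+D)-g_i(U)-\ip{\nabla g_i(U)}D\big|\le\frac\beta2\|D\|^2.\label{eq:taylor}
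\end{gather}
\end{lemma}

\begin{lemma}\label{lem:grad}
If $\|U\|\le C_U$, then $\|\nabla g_i(U)\|\le G_i:=\frac{n_i}{n}G$.
\end{lemma}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:bound}, for every $\eta>0$ and all $K,T\ge1$,
\begin{equation}\label{eq:main}
\frac1T\sum_{t=0}^{T-1}\|\nabla g(U^{(t)})\|^2\le\frac{2E(g_0-g^*)}{\eta KT}+\frac12\eta^2K^2\beta^2G^2 .
\end{equation}
In particular, for every $L\ge L_*$, inequality \eqref{eq:chu} holds for the mean objective $g/E$, even with its factor $4$ lowered to $1/(2E^2)$.
\end{theorem}

\noindent\emph{Proof Sketch.} A round is a step of size $\eta K/E$ along a direction within $\eta K\beta G/2$ of $-\nabla g$. We insert this step into \eqref{eq:taylor} and sum over the rounds. Appendix~\ref{app:main} has the details.

\medskip
\noindent\textbf{Remark.} For $\eta=c/\sqrt{KT}$, the right side of \eqref{eq:main} equals
\[
\frac{2E(g_0-g^*)}{c\sqrt{KT}}+\frac{c^2K\beta^2G^2}{2T},
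\]
which is the dependence on $K$ and $T$ claimed in \cite{chu}. The argument of Appendix~\ref{app:main} also accepts any other valid smoothness constant and gradient bounds. So on every instance where the conclusions of Lemmas~3 and~4 of \cite{chu} are true, it gives \eqref{eq:chu} for $g/E$ with the original constant $L_{\rm C}$.

\subsection{Hyperparameter Analysis}

Nothing in this subsection is needed for Theorem~\ref{thm:main}. For the weight $\lambda/\rho=1/\sqrt{\max(m,n)}$ of \cite{candes}, we have simply $L_*=\beta$. In all cases $\eta<1/L_*$ implies $\eta<1/\rho$, and then the iterates are bounded independently of $\eta$, $K$ and $T$.

\begin{lemma}\label{lem:bounded}
If $\|M_i\|\le C_M$ for all $i$ and $\eta\le1/\rho$, then Assumption~\ref{as:bound} holds with
\[
C_U=\max\Big\{\|U^{(0)}\|,\ \frac{C_M^2}{2\sqrt\rho\,\min_i\rho_i}\Big\}.
\]
\end{lemma}

Finally, both of our changes to the printed statement are forced.

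\begin{theorem}\label{thm:necessary}
\begin{enumerate}
\item[(a)] For every $E\ge3$ there is an instance on which, for any fixed $L>0$, inequality \eqref{eq:chu} fails for the sum $g$ with some $K$, $T$ and $\eta<1/L$.
\item[(b)] There are instances with $E=1$, indexed by $b\ge4$, with $L_{\rm C}\le46b^2$ and $L_*=b(1+b^2)$, on which \eqref{eq:chu} can hold for all $K$, $T$ and $\eta<1/L$ obeying Assumption~\ref{as:bound} only if $L=\Omega(b^3)$ as $b\to\infty$. On this family $L_{\rm C}$ is too small for large $b$, and $L_*$ has the optimal order.
\end{enumerate}
\end{theorem}

\noindent\emph{Proof Sketch.} In both examples $m=r=1$ and $g$ has a closed form. See Appendix~\ref{app:extra}.

\section{Conclusions}

One inner minimizer and its residual enclose the local objective of DCF-PCA between two quadratics. This supplies all the regularity that the convergence theorem needs, and one descent inequality per round finishes the proof. As in \cite{chu}, the guarantee concerns stationarity and does not assert recovery of the low-rank matrix.

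\appendix

\section{Proofs}\label{app:proofs}

\subsection{Deferred Proofs of Lemmas}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
Fix $U,V,S,\Lambda$ as in the statement. For all $U',V',S'$,
\begin{align*}
\tfrac12\|M_i-U'V'^T-S'\|^2&\ge\ip\Lambda{M_i-U'V'^T-S'}-\tfrac12\|\Lambda\|^2,\\
\tfrac\rho2\|V'\|^2&\ge\ip\Lambda{U'V'^T}-\tfrac1{2\rho}\|\Lambda^TU'\|^2,\\
\lambda\|S'\|_1&\ge\ip\Lambda{S'}.
\end{align*}
The first two say that a square is nonnegative, and the third follows from $\|\Lambda\|_\infty\le\lambda$. By \eqref{eq:opt}, all three are equalities at $(U,V,S)$. When we add them, $V'$ and $S'$ cancel on the right. Hence
\[
\frac{\rho_i}2\|U'\|^2-\frac1{2\rho}\|\Lambda^TU'\|^2+\ip\Lambda{M_i}-\frac12\|\Lambda\|^2\ \le\ g_i(U')\ \le\ \mathcal L_i(U',V,S),
\]
with equality throughout at $U'=U$. Both outer expressions are quadratic in $U'$. Expanding them at $U'=U+D$ and using $\Lambda^TU=\rho V$ gives
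\begin{equation}\label{eq:sandwich}
-\frac1{2\rho}\|\Lambda^TD\|^2\le g_i(U+D)-g_i(U)-\ip{\rho_iU-\Lambda V}D-\frac{\rho_i}2\|D\|^2\le\frac12\|DV^T\|^2 .
\end{equation}
From $\mathcal L_i(U,V,S)\le\mathcal L_i(U,0,0)$ we get
\begin{equation}\label{eq:size}
\|\Lambda\|^2+\rho\|V\|^2\le C_M^2 .
\end{equation}
So both ends of \eqref{eq:sandwich} are at most $\frac{C_M^2}{2\rho}\|D\|^2$ in absolute value. Since $\rho_i\le\rho$, this proves that $g_i$ is differentiable and satisfies \eqref{eq:grad} and \eqref{eq:taylor}.

Now take $X\ne Y$, and let $\ell_X,\ell_Y$ be the affine functions tangent to $g_i$ at these points. For $Z$ on the sphere with diameter $[X,Y]$, inequality \eqref{eq:taylor} and Pythagoras' theorem give
\[
|\ell_X(Z)-\ell_Y(Z)|\le\frac\beta2\big(\|Z-X\|^2+\|Z-Y\|^2\big)=\frac\beta2\|X-Y\|^2 .
\]
The maximum and minimum of the affine function $\ell_X-\ell_Y$ on this sphere differ by exactly $\|\nabla g_i(X)-\nabla g_i(Y)\|\,\|X-Y\|$. Therefore $\|\nabla g_i(X)-\nabla g_i(Y)\|\le\beta\|X-Y\|$.
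\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:grad}]
This is the computation of \cite[Lemma~4]{chu}, with its missing factors of $\rho$ restored. By \eqref{eq:opt} and \eqref{eq:grad}, $\nabla g_i(U)=(\rho_iI-\Lambda\Lambda^T/\rho)U$ and $0\preceq\Lambda\Lambda^T\preceq mn_i\lambda^2I$. The matrix in parentheses thus has spectral norm at most $\frac{n_i}n\max\{\rho,mn\lambda^2/\rho\}$.
\end{proof}

\subsection{Proof for Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Fix a round $t$ and write $U=U^{(t)}$ and $a=\eta K\beta$. By \eqref{eq:grad},
\[
U^{(t+1)}=U-\frac{\eta K}E\,d,\qquad d=\frac1K\sum_{i=1}^E\sum_{k=0}^{K-1}\nabla g_i(U_i^{(k)}).
\]
Lemma~\ref{lem:grad} gives $\|d\|\le\sum_iG_i=G$ and $\|U_i^{(k)}-U\|\le\eta kG_i$. By smoothness,
\[
\|d-\nabla g(U)\|\le\frac1K\sum_{i=1}^E\sum_{k=0}^{K-1}\beta\eta kG_i\le\frac{aG}2 .
\]
Apply \eqref{eq:taylor} with $D=-\frac{\eta K}Ed$ and sum over $i$. Since $a-1\le a^2/4$,
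\begin{align*}
\frac{2E}{\eta K}\big(g(U)-g(U^{(t+1)})\big)&\ge2\ip{\nabla g(U)}d-a\|d\|^2\\
&=\|\nabla g(U)\|^2-\|d-\nabla g(U)\|^2-(a-1)\|d\|^2\\
&\ge\|\nabla g(U)\|^2-\tfrac12a^2G^2 .
\end{align*}
Averaging over $t$ and using $g(U^{(T)})\ge g^*$ proves \eqref{eq:main}. For the last assertion, divide \eqref{eq:main} by $E^2$ and note that
\[
\beta^2G^2=\beta^2C_U^2\max\Big\{\rho^2,\ \frac{n\lambda^2}{\rho^2}\,m^2n\lambda^2\Big\}\le C_U^2L_*^2(m\rho^2+m^2n\lambda^2).\qedhere
\]
\end{proof}

\subsection{Proofs for the Hyperparameter Analysis}\label{app:extra}

\begin{proof}[Proof of Lemma~\ref{lem:bounded}]
By \eqref{eq:size}, $\|\Lambda V\|\le C_M^2/(2\sqrt\rho)\le\rho_iC_U$. A local step sends $U$ to $(1-\eta\rho_i)U+\eta\Lambda V$, and $0<\eta\rho_i\le1$, so it preserves the ball $\|U\|\le C_U$. Averaging preserves this ball too.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:necessary}]
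In both parts take $m=r=n_i=\rho=1$ and $U^{(0)}=1$.

(a) Let $M=0$ and $\lambda=1$. Then $n=E$, $V=S=0$, $g_i(u)=u^2/(2E)$ and $g(u)=u^2/2$. Choose $K=1$ and $\eta=E/T$, so that $\eta<1/L$ for large $T$. The iterates are $U^{(t)}=(1-1/T)^t$, and $C_U=1$. As $T\to\infty$, the left side of \eqref{eq:chu} tends to $(1-e^{-2})/2>0.43$, while the right side tends to $1/E\le1/3$.

(b) Let $E=1$ and $M=\lambda=b$. At any point $u$, conditions \eqref{eq:opt} hold with $S=0$, $\Lambda=b/(1+u^2)$ and $V=bu/(1+u^2)$. Hence
\[
g(u)=\frac{u^2}2+\frac{b^2}{2(1+u^2)},\qquad g_0=\frac12+\frac{b^2}4,\qquad g'(1)=1-\frac{b^2}4 .
\]
Given $L>0$, choose $T=1$, an integer $K>16L/b^2$ and $\eta=16/(Kb^2)$. Then $\eta<1/L$ and $\eta\le1$. A local step increases $|u|$ by at most $\eta|\Lambda V|\le\eta b^2/2=8/K$. So the run obeys the bounds $C_U=9$, $C_V=b/2$, $C_S=0$ and $C_M=b$. These give $L_{\rm C}=1+\frac{181}4b^2\le46b^2$ and $L_*=b(1+b^2)$. Since $g^*\ge0$, inequality \eqref{eq:chu} implies
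\[
\Big(\frac{b^2}4-1\Big)^2\le\frac{b^2}8\Big(\frac12+\frac{b^2}4\Big)+288^2\,\frac{1+b^2}{b^4}\,L^2 .
\]
The left side exceeds the first term on the right by $b^4/32-O(b^2)$, which forces $L=\Omega(b^3)$.
\end{proof}

\end{document}
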